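# Non-Monotonic S4F Standpoint Logic: A Short Proof of the Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** S4F standpoint logic combines default reasoning with reasoning about several viewpoints. Gorczyca and Strass showed that, for finite theories, satisfiability is NP-complete, minimal model existence and credulous entailment are $\Sigma_2^P$-complete, and sceptical entailment is $\Pi_2^P$-complete. We give a short proof of these results for the full language. The modal subformulas true in a structure form the unique solution of two equations, and this turns minimality into a propositional condition on sets of subformulas. The only results we import are the completeness of SAT and of $\exists\forall$-QBF.

## 1 Introduction

Different parties often use one vocabulary with different commitments. Standpoint logic (Gómez Álvarez and Rudolph 2021) records such commitments in formulas $\Box_s\varphi$, saying that $\varphi$ holds under every reading acceptable to the standpoint $s$. A sharpening statement $s\preccurlyeq u$ makes $s$ inherit the commitments of $u$.

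Gorczyca and Strass (2025), henceforth GS, combined this framework with non-monotonic S4F (Schwarz and Truszczyński 1994), so that standpoints can also adopt commitments by default. Their semantics selects *minimal models*, in which the theory must justify each commitment. Recognising such models is the main difficulty in the complexity analysis.

**Example 1.** A journal $s$ follows the policies of its publisher $u$. The publisher will count preprints as publications ($p$) if the journal does:
$$T_0=\{\,s\preccurlyeq u,\ \ \Box_sp\to\Box_up\,\}.$$
Some models of $T_0$ satisfy both $\Box_sp$ and $\Box_up$. These are not minimal: the two commitments only support each other and can be withdrawn together.

In this paper we show that a propositional test for such joint withdrawal characterises minimality, even with nested modalities and sharpening statements. This gives a new proof of the complexity results of GS (their Proposition 19, Theorem 24 and Corollary 26; our Proposition 6 and Theorem 9).

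The proof of GS uses lemmas on the standpoint hierarchy and the preference ordering, a model checking algorithm and a small model theorem. It then establishes a characterisation by five structural inductions, and treats queries by two further reductions. Our proof needs none of these steps. It rests on one uniqueness lemma and is entirely contained in Section 3. Section 4 derives the other characterisations of GS as by-products.

**Related Work.** Representing a belief state by finitely many modal subformulas goes back to Shvarts (1990) and to the full sets of Niemelä (1992). Our coherent sets are a version of this idea, as are the partitions of GS. Schwarz and Truszczyński (1993) settled the complexity of unimodal non-monotonic S4F. Their minimality test, which GS generalise, calls a decision procedure for monotonic S4F.

Our test is closer to that of Rosati (1999) for the logic MBNF, who evaluates modal subformulas from the inside out and compares competing partitions. It also resembles that of Ji and Strass (2014), who minimise witnessed sets of modal atoms in the logic of GK without nesting. Its logic programming counterpart is the absence of unfounded sets (Leone, Rullo and Scarcello 1997); Truszczyński (2007) relates S4F to the logic of here-and-there, which underlies answer sets.

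Reading standpoint names as atoms is a known device in the monotonic setting (see Gómez Álvarez and Rudolph 2025). Our lower bound follows the usual pattern of Gottlob (1992). Recent work on defeasible standpoint logics (Leisegang, Meyer and Rudolph 2026) concerns a different semantics, and we know of no other proof of the results of GS.

## 2 Background

Propositional valuations are identified with their sets of true atoms. For a set $V$ of valuations, $V\Vdash\alpha$ means that every member of $V$ satisfies $\alpha$. The remaining definitions in this section are those of GS.

### 2.1 S4F Standpoint Logic

Let $\mathcal A$ and $\mathcal S$ be disjoint sets of atoms and standpoint names, with $*\in\mathcal S$. *Formulas* are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_s\varphi\qquad(p\in\mathcal A,\ s\in\mathcal S).$$
A *theory* is a set of formulas and sharpening statements $s\preccurlyeq u$.

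A *structure* $\mathfrak F=(\Pi,\sigma,\tau,\gamma)$ consists of a set $\Pi$ of *precisifications* and maps $\sigma,\tau\colon\mathcal S\to2^\Pi$ and $\gamma\colon\Pi\to2^{\mathcal A}$. For all $s,u$, these must satisfy
$$\sigma(*)\cup\tau(*)=\Pi,\qquad\sigma(s)\neq\emptyset,\qquad\sigma(s)\cap\tau(u)=\emptyset .$$
So $\Pi$ splits into the *inner* precisifications $\sigma(*)$ and the *outer* ones $\tau(*)$, with $\sigma(s)\subseteq\sigma(*)$ and $\tau(s)\subseteq\tau(*)$. An *S5 structure* has no outer precisifications.

An atom $p$ holds at $\pi$ iff $p\in\gamma(\pi)$, and the Boolean connectives are classical. Furthermore:

- $\Box_s\varphi$ holds at an inner precisification iff $\varphi$ holds throughout $\sigma(s)$;
- $\Box_s\varphi$ holds at an outer precisification iff $\varphi$ holds throughout $\sigma(s)\cup\tau(s)$;
- $s\preccurlyeq u$ holds iff $\sigma(s)\subseteq\sigma(u)$ and $\tau(s)\subseteq\tau(u)$.

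We call $\mathfrak F$ a *model* of $T$, written $\mathfrak F\Vdash T$, if all members of $T$ hold at all precisifications. A theory *entails* whatever holds in all its models.

### 2.2 Non-Monotonic Semantics

Put $\mathrm{In}_s(\mathfrak F)=\gamma(\sigma(s))$ and $\mathrm{Out}_s(\mathfrak F)=\gamma(\tau(s))$, and let $\mathrm{In}(\mathfrak F)$ be the family $(\mathrm{In}_s(\mathfrak F))_{s\in\mathcal S}$. Write $\mathfrak G\trianglelefteq\mathfrak F$ if $\mathrm{In}(\mathfrak G)=\mathrm{In}(\mathfrak F)$ and $\mathrm{Out}_s(\mathfrak F)\subseteq\mathrm{In}_s(\mathfrak G)\cup\mathrm{Out}_s(\mathfrak G)$ for all $s$.

A *minimal model* of $T$ is an S5 model $\mathfrak F$ of $T$ such that every model $\mathfrak G\trianglelefteq\mathfrak F$ of $T$ also satisfies $\mathfrak F\trianglelefteq\mathfrak G$. Since $\mathrm{Out}_s(\mathfrak F)=\emptyset$, this requirement reads:

> **(Min)** Every model $\mathfrak G$ of $T$ with $\mathrm{In}(\mathfrak G)=\mathrm{In}(\mathfrak F)$ has $\mathrm{Out}_s(\mathfrak G)\subseteq\mathrm{In}_s(\mathfrak F)$ for all $s$.

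A query $\xi$ is *credulously* entailed by $T$ if some minimal model of $T$ satisfies it, and *sceptically* entailed if all do. In decision problems, $T$ is finite and the vocabulary is any one containing the symbols of the input.

## 3 Complexity Analysis

A *box* is a formula of the form $\Box_s\varphi$. Fix a theory $T$ and a set $B$ of boxes that contains every box occurring as a subformula in $T\cup B$. For now, $B$ may be thought of as the set of boxes of $T$.

### 3.1 Complexity of Monotonic Reasoning

We read standpoint names as additional atoms. A *point* is a subset of $\mathcal A\cup\mathcal S$ containing $*$. The point of a precisification $\pi$ is
$$\gamma(\pi)\cup\{s\mid\pi\in\sigma(s)\cup\tau(s)\}.$$
Each structure thus has a set $P$ of inner points and a set $Q$ of outer points.

Conversely, let $P$ and $Q$ be sets of points such that every name belongs to some point of $P$. The structure $\langle P,Q\rangle$ has $P$ as its inner precisifications and a disjoint copy of $Q$ as its outer ones. Valuations and standpoint membership are read off the points.

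**Definition 2.** The *profile* of a structure is the pair $(I,O)$ with
$$\begin{aligned}I&=\{\Box_s\varphi\in B\mid\varphi\text{ holds throughout }\sigma(s)\},\\ O&=\{\Box_s\varphi\in I\mid\varphi\text{ holds throughout }\tau(s)\}.\end{aligned}$$
For $X\subseteq B$, the propositional formula $\varphi^X$ arises from $\varphi$ by replacing each outermost box with $\top$ if it is in $X$, and with $\bot$ otherwise. We further set
$$(s\preccurlyeq u)^X=(s\to u),\qquad T^X=\{\vartheta^X\mid\vartheta\in T\},\qquad d_X(\Box_s\varphi)=(s\to\varphi^X).$$

The members of $B$ true at an inner precisification are exactly those in $I$. Those true at an outer precisification, and likewise those true in the whole structure, are exactly those in $O$. In an S5 structure, $O=I$. For a structure $\mathfrak F$ with point sets $P,Q$ and a box $b=\Box_s\varphi$, the definitions also give
$$P\Vdash d_X(b)\iff\mathrm{In}_s(\mathfrak F)\Vdash\varphi^X,\qquad Q\Vdash d_X(b)\iff\mathrm{Out}_s(\mathfrak F)\Vdash\varphi^X.\tag{$\dagger$}$$

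The next lemma lets us find the profile of a structure by checking a guess.

**Lemma 3.** *Let $\mathfrak F$ have inner points $P$, outer points $Q$ and profile $(I,O)$.*

1. *The profile is the only pair $(X,Y)$ satisfying*
$$X=\{b\in B\mid P\Vdash d_X(b)\},\qquad Y=\{b\in X\mid Q\Vdash d_Y(b)\}.\tag{E}$$
2. *$\mathfrak F\Vdash T$ iff $P\Vdash T^I$ and $Q\Vdash T^O$.*
3. *$I$ depends only on $\mathrm{In}(\mathfrak F)$.*

**Proof.** A formula $\varphi$ whose boxes lie in $B$ is a Boolean combination of atoms and members of $B$. It therefore holds at an inner precisification iff the point of that precisification satisfies $\varphi^I$, and at an outer one iff the point satisfies $\varphi^O$. Also, $s\preccurlyeq u$ holds iff $P\cup Q\Vdash s\to u$. This proves item 2 and turns the definition of $(I,O)$ into (E).

Suppose that distinct sets $X$ and $X'$ solve the first equation. Let $b$ be a shortest box belonging to exactly one of them. The boxes inside $b$ are shorter, so $d_X(b)=d_{X'}(b)$. The equation then puts $b$ into both sets or neither, a contradiction. With $X$ fixed, the same argument applies to the second equation. This proves item 1.

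By $(\dagger)$, the first equation depends only on $\mathrm{In}(\mathfrak F)$, which gives item 3. ∎

We now consider these equations for the largest set of points that a given set of boxes permits.

**Definition 4.** For $X\subseteq B$, let $M_X$ be the set of all points satisfying $T^X\cup\{d_X(b)\mid b\in X\}$.

- $Y$ is *closed in* $X$ if $Y=\{b\in X\mid M_Y\Vdash d_Y(b)\}$.
- $X$ is *coherent* if it is closed in $B$ and every name belongs to some point of $M_X$.
- $X$ is *founded* if no proper subset of $X$ is closed in $X$.

Every $b\in Y$ has $M_Y\Vdash d_Y(b)$. Hence a subset $Y$ of $X$ is closed in $X$ iff every $b\in X\setminus Y$ has a *witness*, that is, a point of $M_Y$ falsifying $d_Y(b)$. Informally, the boxes in $X\setminus Y$ can then be withdrawn together.

**Lemma 5.**

1. *If a model of $T$ has point sets $P,Q$ and profile $(X,Y)$, then $P\subseteq M_X$, $Q\subseteq M_Y$, $X$ is coherent, and $Y$ is closed in $X$.*
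2. *If $X$ is coherent, then $\mathfrak F_X:=\langle M_X,\emptyset\rangle$ is an S5 model of $T$ with profile $(X,X)$.*

**Proof.** 1. The inclusions follow from Lemma 3(1,2). By (E), $P$ contains a witness for each box in $B\setminus X$, and $Q$ contains one for each box in $X\setminus Y$. Every name $s$ belongs to a point of $P$ because $\sigma(s)\neq\emptyset$.

2\. By coherence, $\mathfrak F_X$ is defined and $(X,X)$ solves (E) for it. As $M_X\Vdash T^X$, Lemma 3 gives the claim. ∎

**Proposition 6.** *For finite $T$ and $B$, deciding closedness and coherence is in NP, and deciding foundedness is in coNP. Satisfiability of finite theories is NP-complete.*

**Proof.** Symbols other than $*$ that do not occur in $T\cup B$ can be ignored, since they can be freely added to or removed from points of $M_X$. Membership in $M_X$ is decided by evaluating propositional formulas of polynomial total size.

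For closedness, guess the witnesses. For coherence, also guess one point for each name. To refute foundedness, guess a proper subset together with its witnesses.

Let $B$ be the set of boxes of $T$. By Lemma 5, $T$ has a model iff some $X\subseteq B$ is coherent, so satisfiability is in NP. It is NP-hard because for a propositional formula it is classical satisfiability (Cook 1971). ∎

### 3.2 Characterising Minimal Models

Minimal models correspond to the coherent sets that are founded. We prove soundness first.

**Theorem 7.** *If $X$ is coherent and founded, then $\mathfrak F_X$ is a minimal model of $T$.*

**Proof.** By Lemma 5(2), only (Min) remains to be checked. Let $\mathfrak G\Vdash T$ with $\mathrm{In}(\mathfrak G)=\mathrm{In}(\mathfrak F_X)$. By Lemma 3(3), its profile has the form $(X,Y)$. By Lemma 5(1), $Y$ is closed in $X$ and the outer points of $\mathfrak G$ lie in $M_Y$. Foundedness gives $Y=X$. So every outer point of $\mathfrak G$ is an inner point of $\mathfrak F_X$, whence $\mathrm{Out}_s(\mathfrak G)\subseteq\mathrm{In}_s(\mathfrak F_X)$ for all $s$. ∎

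For completeness, we use a closed subset to supply outer precisifications.

**Theorem 8.** *If $\mathfrak F$ is a minimal model of $T$ with profile $(X,X)$, then $X$ is coherent and founded, and $\mathrm{In}(\mathfrak F)=\mathrm{In}(\mathfrak F_X)$.*

**Proof.** Let $P$ be the set of points of $\mathfrak F$. By Lemma 5(1), $X$ is coherent and $P\subseteq M_X$.

Let $Y$ be closed in $X$, and put $\mathfrak G=\langle P,M_Y\rangle$. The pair $(X,Y)$ solves (E) for $\mathfrak G$: the first equation is that of $\mathfrak F$, and the second is the definition of closedness. As $P\Vdash T^X$ and $M_Y\Vdash T^Y$, Lemma 3 shows that $\mathfrak G\Vdash T$. Now (Min) yields
$$\mathrm{Out}_s(\mathfrak G)\subseteq\mathrm{In}_s(\mathfrak F)\quad\text{for all }s.\tag{$\ddagger$}$$
Every $b\in X$ has $P\Vdash d_X(b)$, and hence $M_Y\Vdash d_X(b)$ by $(\dagger)$ and $(\ddagger)$. So $(X,X)$ also solves (E) for $\mathfrak G$, and uniqueness gives $Y=X$. Thus $X$ is founded.

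Finally, $X$ is closed in itself, and for $Y=X$ the inclusion $(\ddagger)$ reads $\mathrm{In}_s(\mathfrak F_X)\subseteq\mathrm{In}_s(\mathfrak F)$. The converse inclusion follows from $P\subseteq M_X$. ∎

In Example 1, take $B=\{\Box_sp,\Box_up\}$. The coherent sets are $\emptyset$ and $B$. The point $\{*,s,u\}\in M_\emptyset$ is a witness for both boxes, so $\emptyset$ is closed in $B$ and $B$ is not founded.

### 3.3 Complexity of Non-Monotonic Reasoning

The characterisation handles all three decision problems at once, because a query can be included in $B$.

**Theorem 9.** *For finite theories $T$ and formulas $\xi$, minimal model existence and credulous entailment are $\Sigma_2^P$-complete, and sceptical entailment is $\Pi_2^P$-complete.*

**Proof.** *Membership.* Let $B$ consist of the boxes occurring in $T$ and, if there is a query, in $\Box_*\xi$. An S5 structure with profile $(X,X)$ satisfies $\xi$ iff $\Box_*\xi\in X$. By Theorems 7 and 8:

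- $T$ has a minimal model iff some $X\subseteq B$ is coherent and founded;
- $\xi$ is credulously entailed iff some such $X$ contains $\Box_*\xi$;
- $\xi$ is not sceptically entailed iff some such $X$ omits $\Box_*\xi$.

In each case we guess $X$ and verify it with two NP oracle calls, using Proposition 6.

*Hardness.* Deciding the truth of a closed formula $\exists x_1\dots x_n\,\forall y_1\dots y_m\,\alpha$, with $\alpha$ propositional, is $\Sigma_2^P$-complete (Stockmeyer 1976; Wrathall 1976). Given such a formula, let
$$T=\{\Box_*x_i\vee\Box_*\neg x_i\mid1\le i\le n\}\cup\{\neg\Box_*\neg\Box_*\alpha\}.$$
In any structure, some precisification sees all of $\Pi$ through $\Box_*$. Every precisification sees all inner ones, and the inner ones see nothing else. So a structure is a model of $T$ iff

- (a) all its precisifications agree on $x_1,\dots,x_n$, and
- (b) all its inner precisifications satisfy $\alpha$.

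Suppose that an assignment $e$ to the $x_i$ makes $\forall\bar y\,\alpha$ true. Take the S5 structure in which every standpoint has exactly the valuations extending $e$. It satisfies (a) and (b). It also satisfies (Min), since by (a) all valuations of a model with the same inner valuations extend $e$.

Conversely, let $\mathfrak F$ be a minimal model, with common assignment $e$ to the $x_i$. Let $E$ be any valuation extending $e$. Adding to $\tau(*)$ a precisification with valuation $E$ preserves (a) and (b). So $E\in\mathrm{In}_*(\mathfrak F)$ by (Min), and $E$ satisfies $\alpha$ by (b). Thus $e$ makes $\forall\bar y\,\alpha$ true.

This proves hardness of existence. The other lower bounds follow because $T$ has a minimal model iff it credulously entails $p\vee\neg p$, iff it does not sceptically entail $p\wedge\neg p$. ∎

## 4 Further Consequences

This section is not needed for Theorem 9. It recovers the two characterisations of minimal models given by GS and treats sharpening statements as queries.

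### 4.1 Partitions

Let ${\uparrow}s$ be the least set of names that contains $s$ and $*$ and is closed under passing from $t$ to $u$ whenever $t\preccurlyeq u\in T$. This is the standpoint hierarchy of GS in its reachability form. Put
$$W_s(X)=\{a\cap\mathcal A\mid a\in M_X,\ s\in a\}.$$
A point of $M_X$ containing $s$ contains all of ${\uparrow}s$, and names occur only negatively in the formulas $d_X(b)$. Hence $E\in W_s(X)$ iff $E\cup{\uparrow}s\in M_X$. Equivalently, $E$ satisfies $\varphi^X$ for every formula $\varphi\in T$ and for every $\Box_u\varphi\in X$ with $u\in{\uparrow}s$.

These are the restrictions to $\mathcal A$ of the models of the theory $\Theta_s$ that GS attach to the partition $(B\setminus X,X)$. Writing $N_X=\{\neg b\mid b\in B\setminus X\}$, their conditions on this partition become:

- **(C1)** $W_s(X)\neq\emptyset$ for all $s$;
- **(C2)** $W_s(X)\not\Vdash\varphi^X$ whenever $\Box_u\varphi\in B\setminus X$ and $s\in{\uparrow}u$;
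- **(C3)** $T\cup N_X$ entails every member of $X$.

Their associated S5 structure $\mathfrak W_X$ has $\sigma(s)=W_s(X)$, with $\gamma$ the identity. Together with Lemma 5(1) and Theorem 8, the following corollary gives their Theorems 22 and 23.

**Corollary 10.** *(C1) and (C2) hold iff $X$ is coherent. In that case $\mathfrak W_X\Vdash T$, and (C3) holds iff $X$ is founded. If all three conditions hold, $\mathfrak W_X$ is a minimal model of $T$.*

**Proof.** We have $W_u(X)\subseteq W_s(X)$ for $s\in{\uparrow}u$. So (C2) reduces to the case $s=u$, which says that $X$ is closed in $B$. Condition (C1) is the other half of coherence.

Let $X$ be coherent. Since $\mathrm{In}(\mathfrak W_X)=\mathrm{In}(\mathfrak F_X)$, the structure $\mathfrak W_X$ has profile $(X,X)$. It satisfies each formula $\varphi\in T$ because $W_*(X)\Vdash\varphi^X$, and each sharpening statement of $T$ by the inclusion above. If $X$ is founded, it inherits (Min) from $\mathfrak F_X$.

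Suppose that $X$ is founded, and let $(I,O)$ be the profile of a model of $T\cup N_X$. Then $I\subseteq X$. By Lemma 5(1), $I$ is closed in $B$, hence in $X$, so $I=X$. As $O$ is closed in $I$, also $O=X$. This proves (C3).

Conversely, let $Y$ be closed in $X$. By Lemma 3, $\langle M_X,M_Y\rangle$ is a model of $T\cup N_X$ with profile $(X,Y)$. So (C3) forces $Y=X$. ∎

### 4.2 Expansions

A set $U$ of formulas is an *expansion* of $T$ if it equals the set of formulas entailed by $T\cup\{\neg b\mid b\text{ a box},\ b\notin U\}$. The next result is Theorem 16 of GS, with the finiteness assumption of their Lemma 11 made explicit.

**Corollary 11.** *Let $\mathcal A$ be finite and let $T$ consist of formulas. An S5 structure $\mathfrak F$ is a minimal model of $T$ iff $U=\{\psi\mid\mathfrak F\Vdash\psi\}$ is an expansion of $T$.*

**Proof.** Let $B$ be the set of all boxes and $(X,X)$ the profile of $\mathfrak F$. Both sides imply $\mathfrak F\Vdash T$, so assume this. Then $X$ is coherent, and $U$ contains all consequences of $T\cup N_X$. Moreover $X\subseteq U$, and each $\psi\in U$ is entailed by $\Box_*\psi\in X$. Hence $U$ is an expansion iff (C3) holds, that is, iff $X$ is founded.

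If $\mathfrak F$ is minimal, $X$ is founded by Theorem 8. If $X$ is founded, then $\mathfrak F_X$ is a minimal model satisfying the same boxes as $\mathfrak F$. Over finitely many atoms every set of valuations is propositionally definable, so $\mathrm{In}(\mathfrak F)=\mathrm{In}(\mathfrak F_X)$. Thus $\mathfrak F$ inherits (Min). ∎

### 4.3 Sharpening Statements as Queries

**Corollary 12.** *The upper bounds of Theorem 9 also hold for queries $s\preccurlyeq u$.*

**Proof.** Let $B$ be the set of boxes of $T$. By Lemma 5(1) and Theorems 7 and 8, some minimal model violates $s\preccurlyeq u$ iff $M_X\not\Vdash s\to u$ for some coherent, founded $X$.

Some minimal model satisfies $s\preccurlyeq u$ iff $W_s(X)\subseteq W_u(X)$ for some coherent, founded $X$. Here necessity follows from Theorem 8, and for sufficiency we take $\mathfrak W_X$.

Membership in $M_X$, $W_s(X)$ and $W_u(X)$ is decidable in polynomial time, so either test costs one further oracle call. ∎

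## 5 Discussion

We have obtained the complexity bounds for S4F standpoint logic from a single notion, that of one set of boxes being closed in another. Closedness in $B$ describes the inner precisifications of a model. Closedness in the resulting set describes the outer precisifications that can be added to them.

Keeping the two layers apart also avoids a delicate step in the completeness proof of GS (their Claim 10), where both layers of a countermodel are merged into one outer layer. Merging need not preserve truth. If one inner precisification satisfies $p$ and one outer precisification falsifies it, then $\Box_*p$ holds at the former before the merge and fails afterwards. Corollary 10 establishes their characterisation without this step.

GS also give an answer set programming encoding, which searches for small modal countermodels. Foundedness involves only a set of boxes and one propositional witness per withdrawn box. Whether this leads to a faster encoding is a question for future work.
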